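# A Short Proof of Sample-Efficient Learning with Typed Gaussian Offset Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset model, each action moves a continuous state by a Gaussian increment whose unknown mean and covariance depend only on the action and on the observable type of the state. Brunskill, Leffler, Li, Littman and Roy (2009) proved that their algorithm CORL has polynomial sample complexity in such models, given finitely many types and actions, known bounded rewards, and a sufficiently accurate planner. We give a self-contained proof of this theorem in three short lemmas. One moment matrix controls the estimated mean and covariance together, and one bounded potential counts the steps at which the agent is not near-optimal. The proof uses no general PAC-MDP theorem, horizon truncation or matrix perturbation theory. The resulting bound is quadratic in the state dimension and does not depend on the covariance matrices.

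**Keywords:** reinforcement learning, sample complexity of exploration, potential functions

## 1. Introduction

An agent that does not know its environment must sometimes act poorly in order to learn. The probably approximately correct approach to Markov decision processes (PAC-MDP) asks that, with high probability, this happen at only polynomially many time steps. Kearns and Singh (2002), Brafman and Tennenholtz (2002) and Kakade (2003) developed such guarantees for finite state spaces. Strehl and Littman (2008) treated continuous states with linear dynamics and known noise variance.

Brunskill et al. (2009) allowed the dynamics to switch between finitely many types of state, and allowed the noise to be unknown. In their model, taking action $a$ in a state $s$ of type $t$ leads to

$$s'=s+x,\qquad x\sim\mathcal N(\beta_{at},\Sigma_{at}). \tag{1}$$

Their main theorem says that CORL, which fits each Gaussian by maximum likelihood and calls an approximate planner, has sample complexity polynomial in the problem parameters, including the state dimension. It extends their earlier result for diagonal covariances (Brunskill et al., 2008).

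That proof has a statistical part and an exploration part. The statistical part estimates means and covariance entries separately. It then converts these errors into variational distance through perturbation bounds for eigenvalues, determinants, inverses and traces. The exploration part invokes a general theorem of Strehl et al. (2006).

A shorter route can be assembled from other work. Gaussians can be learned in variational distance at a rate that does not depend on their conditioning. Ashtiani et al. (2020, Appendix B of the arXiv version) prove this for a fixed sample size, with a covariance estimator different from CORL's. A bound of this kind can be inserted into a general reduction from exploration to model learning (Li, 2009; Szita and Szepesvári, 2011). The work on exploration then remains inside the reduction. The standard argument truncates the horizon, compares the agent with a stationary policy up to the probability of reaching an unknown state-action pair, splits into cases according to that probability, and applies a tail bound over blocks of time (see Strehl et al., 2009).

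We prove both parts directly. The main simplification is in the second. The agent's optimistic value gap, clipped at the permitted error, satisfies a one-step inequality. Combining this gap with the number of visits to unknown pairs gives a bounded potential that falls in expectation at every bad step.

The ingredients have precedents. One-step recursions for an optimistic value gap drive discounted regret bounds, such as that of He et al. (2021). Clipping small errors comes from Simchowitz and Jamieson (2019). The closest use of it is by Zhang et al. (2021), who bound the sample complexity by clipping Bellman errors and summing them over truncated horizons. Deriving an exponential moment from a bounded potential is the idea of Khasminskii's (1959) lemma. In the statistical part, we append a constant coordinate to combine the mean and covariance, as do Calvo and Oller (1990) and Hosseini and Sra (2015). We treat all sample sizes at once by the classical reverse-martingale property of averages (see Manole and Ramdas, 2023). Our contribution is the short, complete argument that results from combining these ideas.

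Section 2 describes the model and the algorithm. Section 3 states and proves the theorem, and Section 4 concludes.

## 2. The Continuous-state Offset-dynamics Learner

Both the model and the algorithm in this section are due to Brunskill et al. (2009).

### 2.1 Background

The state space is $S=\mathbb R^N$, the action set $A$ is finite, and the discount factor is $\gamma\in[0,1)$. The reward $R:S\times A\to[0,1]$ and the map $s\mapsto t(s)$ into a set of $N_T$ types are measurable and known. The transition kernel $p$ is given by Equation 1, with unknown $\beta_{at}$ and $\Sigma_{at}$. We allow the covariances to be singular.

We call $(t,a)$ a *tuple*, and write

$$k=N_T|A|,\qquad H=\frac1{1-\gamma}.$$

Thus there are $k$ tuples, and all values lie in $[0,H]$. The optimal value functions are $V^*$ and $Q^*$. The state, action and reward at step $j\ge0$ are $s_j$, $a_j$ and $r_j=R(s_j,a_j)$.

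### 2.2 Algorithm

CORL takes an integer threshold $m$, called $N_{at}$ in the original paper. A tuple is *known* once it has been tried $m$ times. Let $K_j$ be the set of tuples known at the start of step $j$. For a known tuple with observed increments $x_1,\dots,x_n$, CORL uses the Gaussian with parameters

$$\hat\beta_n=\frac1n\sum_{i=1}^n x_i,\qquad 
\hat\Sigma_n=\frac1n\sum_{i=1}^n(x_i-\hat\beta_n)(x_i-\hat\beta_n)^{\mathsf T}. \tag{2}$$

These estimates may be frozen at $n=m$ or refitted after every visit. Our proof covers both versions. Each unknown tuple is modeled as a self-loop with reward $1$, and so has value $H$.

It is convenient to describe this optimistic model by its Bellman operator. For a set $K$ of tuples, define

$$(T_KQ)(s,a)=
\begin{cases}
R(s,a)+\gamma\displaystyle\int\max_{a'}Q(s',a')\,p(ds'\mid s,a),&(t(s),a)\in K,\\[1mm]
H,&\text{otherwise.}
\end{cases}$$

This is a monotone $\gamma$-contraction, in the supremum norm, on measurable functions $S\times A\to[0,H]$. Let $Q_K$ be its fixed point, and let $V_K(s)=\max_aQ_K(s,a)$. If $K$ contains every tuple, then $Q_K=Q^*$. Replacing $p$ by the current estimates defines $\hat T_K$, whose fixed point $\hat Q_K$ is the optimal state-action value function of CORL's model.

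**Algorithm 1 (CORL).** For $j=0,1,2,\dots$:

1. Obtain from the planner an approximation $\tilde Q_j$ to $\hat Q_{K_j}$.
2. Take an action $a_j$ that maximizes $\tilde Q_j(s_j,\cdot)$.
3. Record $s_{j+1}-s_j$ for the tuple $(t(s_j),a_j)$, and update the known set and the estimates.

The planner is a subroutine supplied to CORL. For a target accuracy $\epsilon$, we require

$$\|\tilde Q_j-\hat Q_{K_j}\|_\infty\le\epsilon/H\qquad\text{for all }j. \tag{3}$$

This asks less than the original analysis. There the planner's state values have error at most $(1-\gamma)^2\epsilon/(2\gamma)$, so one backup gives state-action values with error at most $\epsilon/(2H^2)$.

## 3. Learning Complexity

We first define the quantity to be bounded and list the textbook facts that we use.

### 3.1 Preliminaries and Framework

Let $E_j$ denote expectation conditional on the agent's history up to and including the choice of $a_j$. The value at step $j$ of the algorithm, regarded as a non-stationary policy, is

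$$W_j=E_j\sum_{i\ge0}\gamma^ir_{j+i},\qquad\text{so that}\qquad W_j=r_j+\gamma E_jW_{j+1}. \tag{4}$$

Step $j$ is a *mistake* if the algorithm is not $4\epsilon$-optimal there, that is, if $V^*(s_j)-W_j>4\epsilon$. This includes every step with $Q^*(s_j,a_j)-W_j>4\epsilon$. The sample complexity is the number of mistakes in the whole infinite run.

The variational distance is $d_{\rm var}(P,P')=\sup_B|P(B)-P'(B)|$. Applying the same measurable map to both distributions cannot increase it. For $0\le f\le H$, the means of $f$ under $P$ and $P'$ differ by at most $H\,d_{\rm var}(P,P')$. We also use the following facts.

- *Pinsker's inequality:* $2\,d_{\rm var}(P,P')^2\le d_{\rm KL}(P\,\|\,P')$.
- *The Gaussian divergence formula:* for positive definite $\Sigma$,
$$2\,d_{\rm KL}\big(\mathcal N(\beta,\Sigma)\,\|\,\mathcal N(0,I)\big)=\|\beta\|_2^2+\operatorname{tr}\Sigma-N-\ln\det\Sigma.$$
- *Doob's inequality:* a nonnegative submartingale $Y_1,\dots,Y_L$ satisfies $\Pr(\max_iY_i\ge c)\le E[Y_L]/c$ for every $c>0$.

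### 3.2 Analysis

The following statement contains Theorem 1 of Brunskill et al. (2009). Their polynomial may also depend on a bound $B_\sigma$ on the covariance entries and on $1/\lambda_N$, where $\lambda_N$ is the smallest covariance eigenvalue.

**Theorem 1** *Let $\epsilon>0$ and $\delta\in(0,1)$. In the model of Section 2.1, run CORL with a planner satisfying Equation 3 and a threshold*

$$m\ge\frac{N(N+3)\,kH^6}{\epsilon^2\delta}.$$

*Then, with probability at least $1-2\delta$, the algorithm is $4\epsilon$-optimal from its current state at all but at most*

$$N_{\rm total}=\frac{2(km+1)H^2}{\epsilon}\ln\frac2\delta$$

*steps. If $\epsilon\ge H/4$, there are no mistakes. Otherwise, the smallest permitted $m$ gives*

$$N_{\rm total}=O\!\left(\frac{N^2N_T^2|A|^2}{\epsilon^3\,\delta\,(1-\gamma)^8}\ln\frac2\delta\right).$$

**Proof** Since values lie in $[0,H]$, we may assume $\epsilon<H/4$. We show that the estimates are accurate, that accurate estimates make CORL nearly greedy for $Q_{K_j}$, and that a nearly greedy agent makes few mistakes. We begin with the estimates for one tuple.

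**Lemma 2** *Let $x_1,x_2,\dots$ be independent draws from $P=\mathcal N(\beta,\Sigma)$, and let $\hat P_n=\mathcal N(\hat\beta_n,\hat\Sigma_n)$ be given by Equation 2. For $0<\rho\le1/2$ and $m\ge1$,*

$$\Pr\big(d_{\rm var}(\hat P_n,P)>\rho/2\ \text{ for some }n\ge m\big)\le\frac{N(N+3)}{m\rho^2}.$$

**Proof** Realize $x_i$ as $\beta+\Sigma^{1/2}z_i$, with independent standard Gaussian vectors $z_i$. The map $z\mapsto\beta+\Sigma^{1/2}z$ sends $\mathcal N(0,I)$ to $P$, and sends the Gaussian fitted to $z_1,\dots,z_n$ to $\hat P_n$. It therefore suffices to treat $P=\mathcal N(0,I)$.

Let $y_i=(1,x_i)\in\mathbb R^{N+1}$, and set

$$G_n=\frac1n\sum_{i=1}^ny_iy_i^{\mathsf T}
=\begin{pmatrix}1&\hat\beta_n^{\mathsf T}\\ \hat\beta_n&\hat\Sigma_n+\hat\beta_n\hat\beta_n^{\mathsf T}\end{pmatrix}.$$

Then $\operatorname{tr}G_n=1+\|\hat\beta_n\|_2^2+\operatorname{tr}\hat\Sigma_n$, and row reduction gives $\det G_n=\det\hat\Sigma_n$.

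Suppose that $\|G_n-I\|_F\le\rho$, where $\|\cdot\|_F$ is the Frobenius norm. The eigenvalues $g_0,\dots,g_N$ of $G_n$ are then at least $1/2$, so $\hat\Sigma_n$ is nonsingular. For $g\ge1/2$ we have $g-1-\ln g\le(g-1)^2$, because the right side minus the left vanishes at $1$ and has derivative $(g-1)(2-1/g)$. Hence

$$4\,d_{\rm var}(\hat P_n,P)^2\le2\,d_{\rm KL}(\hat P_n\,\|\,P)=\sum_{i=0}^N(g_i-1-\ln g_i)\le\|G_n-I\|_F^2\le\rho^2.$$

It remains to bound the probability that $\|G_n-I\|_F>\rho$ for some $n\ge m$. The matrix $y_1y_1^{\mathsf T}$ has mean $I$. It has one constant entry, $N$ diagonal entries of variance $2$, and $N(N+1)$ off-diagonal entries of variance $1$. Thus

$$E\|G_m-I\|_F^2=N(N+3)/m.$$

By symmetry among the first $n+1$ samples, $E[G_n\mid G_{n+1},G_{n+2},\dots]=G_{n+1}$. So for any $L\ge m$, the sequence $\|G_L-I\|_F^2,\dots,\|G_m-I\|_F^2$ is a submartingale. Apply Doob's inequality at level $\rho^2$ and let $L\to\infty$. ∎

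Next come the usual optimism and simulation properties, which go back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). We need them only for optimal values.

**Lemma 3** *For every $K$, we have $Q^*\le Q_K$. If the estimated Gaussian of each tuple in $K$ is within variational distance $\alpha$ of the true one, then $\|\hat Q_K-Q_K\|_\infty\le H^2\alpha$.*

**Proof** Since $Q^*\le H$, the Bellman equation gives $Q^*\le T_KQ^*$. Iterating the monotone contraction $T_K$ proves the first claim. For the second,

$$\|\hat Q_K-Q_K\|_\infty\le\|\hat T_K\hat Q_K-\hat T_KQ_K\|_\infty+\|\hat T_KQ_K-T_KQ_K\|_\infty\le\gamma\|\hat Q_K-Q_K\|_\infty+H\alpha,$$

and we rearrange. ∎

We now count mistakes. Call step $j$ *nearly greedy* if

$$Q_{K_j}(s_j,a_j)\ge V_{K_j}(s_j)-3\epsilon/H. \tag{5}$$

Let $\tau$ be the first step that is not nearly greedy, with $\tau=\infty$ if there is none. This is a stopping time.

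**Lemma 4** *With probability at least $1-\delta$, at most $N_{\rm total}$ of the steps $j<\tau$ are mistakes.*

**Proof** Let $u_j$ indicate that the tuple used at step $j$ is unknown, and let $b_j$ indicate a mistake. On every run, $\sum_ju_j\le km$. Define the clipped gap

$$X_j=\max\{V_{K_j}(s_j)-W_j-3\epsilon,\ 0\}.$$

Since $V^*\le V_{K_j}\le H$, we have $\epsilon b_j\le X_j\le H$. We claim that

$$X_j\le Hu_j+\gamma E_jX_{j+1}\qquad\text{whenever }j<\tau. \tag{6}$$

This is immediate if $u_j=1$. If $u_j=0$, then $K_{j+1}=K_j$, and so $Q_{K_j}(s_j,a_j)=r_j+\gamma E_jV_{K_{j+1}}(s_{j+1})$. Equations 4 and 5, with $1/H=1-\gamma$, give

$$V_{K_j}(s_j)-W_j-3\epsilon\le\gamma E_j\big[V_{K_{j+1}}(s_{j+1})-W_{j+1}-3\epsilon\big]\le\gamma E_jX_{j+1}.$$

The right side is nonnegative, which proves the claim.

Put $C=(km+1)H$ and $\theta=\epsilon/(2CH)$, and define the potential

$$\Phi_j=2C-H\sum_{i<j}u_i-\gamma X_j.$$

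It always lies in $[C,2C]$. For $j<\tau$, Equation 6 gives

$$E_j\Phi_{j+1}\le\Phi_j-(1-\gamma)X_j\le\Phi_j-2C\theta b_j\le(1-\theta b_j)\Phi_j\le e^{-\theta b_j}\Phi_j.$$

Let $B_j=\sum_{i<j}b_i$. The last display says that $e^{\theta B_j}\Phi_j$, stopped at $\tau$, is a supermartingale. Consequently,

$$C\,E\big[e^{\theta B_{\min(j,\tau)}}\big]\le E[\Phi_0]\le2C\qquad\text{for every }j.$$

By monotone convergence, $E[e^{\theta B_\tau}]\le2$. By Markov's inequality, $B_\tau$ exceeds $\theta^{-1}\ln(2/\delta)=N_{\rm total}$ with probability at most $\delta$. ∎

To finish the proof of Theorem 1, we show that $\Pr(\tau<\infty)\le\delta$. Before the run, draw for each tuple an independent infinite sequence of independent increments from its Gaussian, and use the $n$-th increment at the $n$-th visit. This standard construction leaves the law of the run unchanged.

Apply Lemma 2 to each of the $k$ sequences, with $\rho=\epsilon/H^3<1/4$. By a union bound and the choice of $m$, with probability at least $1-\delta$ every estimate that CORL ever uses is within variational distance $\rho/2$ of the truth. On this event, Equation 3 and Lemma 3 give

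$$\|\tilde Q_j-Q_{K_j}\|_\infty\le\frac\epsilon H+\frac{H^2\rho}2=\frac{3\epsilon}{2H}\qquad\text{for all }j.$$

An action that maximizes $\tilde Q_j(s_j,\cdot)$ falls short of maximizing $Q_{K_j}(s_j,\cdot)$ by at most twice this amount. So Equation 5 holds at every step, and $\tau=\infty$. A union bound with Lemma 4 completes the proof. ∎

### 3.3 Discussion

Three choices keep the argument short. First, the errors of the Gaussian estimates are measured after an affine change of coordinates. Only the analysis uses these coordinates, so the algorithm is unchanged. The divergence then depends only on the eigenvalues of $G_n$, and one scalar inequality replaces the matrix perturbation bounds.

Second, the agent is compared with $Q_{K_j}$, which uses the true dynamics and changes only after a visit to an unknown tuple. The estimates and the planner's output can therefore change at every step without adding a term to Equation 6. Lemma 4 never conditions on the estimates being accurate, so $W_j$ remains the true value of the algorithm, including those futures in which estimation fails.

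Third, the potential makes it unnecessary to look more than one step ahead. At a mistake, either the agent uses one of its $km$ unknown visits or its clipped gap grows in expectation. Both the visits and the gap are bounded, and $\Phi_j$ tracks them together.

The shorter proof also gives a smaller threshold. The original analysis and Theorem 1 require, respectively,

$$O\!\left(\frac{N^8N_T|A|B_\sigma^4}{(1-\gamma)^8\epsilon^4\delta\lambda_N^4}\right)
\qquad\text{and}\qquad
O\!\left(\frac{N^2N_T|A|}{(1-\gamma)^6\epsilon^2\delta}\right)$$

samples per tuple, in the nontrivial range $\epsilon<H/4$. We do not claim that the second rate is optimal.

Like the original theorem, ours bounds experience and not computation. Equation 3 can always be met in principle, since $n$ exact iterations of $\hat T_K$ leave an error of at most $\gamma^nH$. Brunskill et al. (2009) discuss a grid-based planner under additional smoothness assumptions. Our proof uses nothing about the planner except its accuracy.

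## 4. Conclusion and Future Work

We have derived the sample complexity guarantee for CORL, with unknown full covariances and approximate planning, from a second-moment calculation, a contraction and a bounded potential. Only Lemma 2 uses Gaussian noise. The counting argument uses the fact that unknown tuples are visited a bounded number of times. It would be interesting to know whether a similar potential can shorten the analysis of algorithms with gradually decreasing exploration bonuses while retaining their sharper dependence on $1/\epsilon$ and $1/(1-\gamma)$.
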